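\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{open}{Open Question}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\EM}{\mathrm{EM}}
\newcommand{\EML}{\mathrm{EM+L}}
\newcommand{\loss}{\mathrm{loss}}

\title{The Price of Fairness in Bounded Doubling Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much utility must be given up in order to treat similar
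individuals similarly. Dwork, Hardt, Pitassi, Reingold and Zemel considered
fair randomized mappings of a metric space to itself, with loss measured by the
distance moved. For well separated spaces of doubling dimension $k$ they placed
the worst-case optimal loss between $\Omega(k)$ and $2^{O(k\log k)}$. Later
work on metric privacy gives $O(k)$. We determine the loss up to an
\emph{additive} constant: it is
\[
(4\ln 2)\,k-4\ln k+O(1).
\]
The upper bound holds for every individual and needs no separation assumption.
The lower bound holds on average, in an explicit well separated space. We also
treat arbitrary loss functions that are $1$-Lipschitz in the individual, for
which the price of fairness is $(6\ln2)\,k+O(\log k)$. Finally, we show that
the same expression gives the largest gap between the Earthmover distance of
two groups and the cost of transporting one to the other fairly.
\end{abstract}

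\section{Introduction}

This work concerns the cost of fairness in classification. Consider an
advertising network that describes each visitor to a vendor by a profile. The
vendor would like the profile to be accurate. Fairness asks that two visitors
who are alike for the task at hand receive nearly the same distribution over
profiles, so that nothing the vendor does afterwards can treat them very
differently. How accurate can the profiles be?

Dwork, Hardt, Pitassi, Reingold and Zemel~\cite{DHPRZ} made this question
precise. Individuals form a finite metric space $(V,d)$. A randomized mapping
is fair, or \emph{Lipschitz}, if the probability of each outcome changes by a
factor of at most $e^{d(x,x')}$ when $x$ is replaced by $x'$. Their main
utility theorem~\cite[Theorem~5.2]{DHPRZ} says that in a well separated space
of bounded doubling dimension $k$, the exponential mechanism moves the average
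individual a bounded distance. The proof gives $2^{O(k\log k)}$, and they show
that $\Omega(k)$ is sometimes necessary. Results of Boedihardjo, Strohmer and
Vershynin~\cite{BSV} imply an upper bound of $O(k)$, so the answer was known up
to a constant factor. We find the constant, and also the next term.

\subsection{Key Elements of Our Results}

Our bounds use the Lambert function $W$, defined by $W(z)e^{W(z)}=z$. For
$k\ge1$ it satisfies $W(2^k)=k\ln2-\ln k+O(1)$.

\paragraph{The optimal loss, up to an additive constant.}
Let $\loss(k)$ be the supremum, over finite spaces of doubling dimension at
most $k$, of the least average distance moved by a Lipschitz mapping. Our main
result, proved in Section~\ref{sec:main}, is that for all $k\ge3$,
\begin{equation}\label{eq:main}
4W(2^k)-17\;\le\;\loss(k)\;\le\;4W(2^k)+9 .
\end{equation}
The mapping behind the upper bound meets it at every individual. The space
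behind the lower bound consists of records with three categorical attributes,
some of which may be missing.

\paragraph{Weights from a zero-sum game.}
Our mapping is an exponential mechanism with a weight on each outcome. The
usual analysis counts the points of a net, and passing between nets and covers
loses constant factors. We use no net. The weights are an optimal strategy in a
$|V|\times|V|$ game, whose value we bound by applying the definition of
doubling dimension directly to the opponent's strategy.

\paragraph{Arbitrary Lipschitz losses.}
In Section~\ref{sec:general} the vendor may choose any finite set of outcomes
and any loss that is $1$-Lipschitz in the individual. Compared with the best
unconstrained classifier, fairness then costs at most
$(6\ln2)k+O(\log\log k)$ per individual. The constant $6\ln2$ is optimal.

\paragraph{Fair affirmative action.}
The affirmative action scheme of~\cite{DHPRZ} transports one group onto another
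by a Lipschitz mapping. In Section~\ref{sec:transport} we show that this can be
done, with exact statistical parity, at a cost of at most the Earthmover
distance plus $(6\ln2)k+O(\log\log k)$. Again the constant is optimal.

\subsection{Discussion: The Dimension}

The common definitions of doubling dimension agree only up to constant factors,
so a sharp bound has to fix one. We use the one in~\cite{DHPRZ}, in which balls
are covered by balls of half the radius. It is invariant under scaling the
metric. Hence, if the fairness constraint is $e^{\epsilon d(x,x')}$, all of our
upper and lower bounds are divided by $\epsilon$.

A population need not have the same dimension everywhere.
Section~\ref{sec:sub} shows that one mapping can serve several subpopulations,
each at a loss governed by its own dimension, with no assumption on the rest of
the space.

\subsection{Related Work}

In the privacy literature the Lipschitz condition is called metric differential
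privacy~\cite{CABP}. The closest work to ours is~\cite{BSV}, which bounds the
optimal worst-case loss in terms of an ``entropic scale'' of the space. Their
Lemma~4.1 runs the exponential mechanism on a net. Combined with their
Proposition~2.16, it gives loss $O(k)$ without any separation assumption. Thus
the question in~\cite{DHPRZ} of whether the exponential dependence on $k$ can
be removed is already answered there. Their results cover many spaces that are
not doubling, but hold up to unspecified constant factors.

The exponential mechanism, including the freedom to choose its base measure, is
due to McSherry and Talwar~\cite{MT}. Kleinberg and Ligett~\cite{KL} construct
base measures on general metric spaces. Oya, Troncoso and
P\'erez-Gonz\'alez~\cite{OTP} fit the measure to a prior, and Imola et
al.~\cite{IKWAT} use the exponential form to shrink the linear program for the
optimal mechanism. Ald\`a and Simon~\cite{AS} give regularity conditions under
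which the exponential mechanism is optimal. The idea of converting a covering
condition into a measure is familiar from the doubling measures of Vol'berg and
Konyagin~\cite{VK}, although we do not use their theorem. Our lower bounds
apply the packing argument of Hardt and Talwar~\cite{HT} to one attribute at a
time. What is new there is a space in which the argument is tight against the
doubling dimension.

\section{Formulation of the Problem}

Throughout, $(V,d)$ is a finite metric space, $A$ is a finite set of outcomes,
and $\Delta(A)$ is the set of distributions on $A$. We write
$B(x,R)=\{y\in V: d(x,y)\le R\}$, and $\E_{x\in V}$ for the uniform average.

\begin{definition}[Lipschitz mapping~\cite{DHPRZ}]
A mapping $M\colon V\to\Delta(A)$, written $M(x)=\mu_x$, is
\emph{$(D_\infty,d)$-Lipschitz}, or just \emph{Lipschitz}, if
$\mu_x(a)\le e^{d(x,x')}\mu_{x'}(a)$ for all $x,x'\in V$ and $a\in A$.
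\end{definition}

\begin{definition}[Doubling dimension]
The space has \emph{doubling dimension at most $k$} if every ball $B(x,R)$ is
contained in a union of at most $2^k$ balls $B(z,R/2)$ with $z\in V$. We always
write $\lambda=2^k$.
\end{definition}

The quantity in~\eqref{eq:main} is
\[
\loss(k)=\sup_{(V,d)}\ \min_{M}\ \E_{x\in V}\E_{y\sim M(x)}d(x,y),
\]
where $(V,d)$ has doubling dimension at most $k$ and $M\colon V\to\Delta(V)$ is
Lipschitz.

\subsection{Choosing the Weights}

\begin{definition}[Weighted exponential mechanism]
For $w\in\Delta(V)$, let $\Exp_w(x)$ be the distribution that gives $y\in V$
probability $w(y)e^{-d(x,y)/2}/Z_x$, where $Z_x=\sum_z w(z)e^{-d(x,z)/2}$.
\end{definition}

\begin{lemma}[\cite{MT}]
For every $w$, the mapping $\Exp_w$ is Lipschitz.
\end{lemma}
\begin{proof}
Replacing $x$ by $x'$ changes each of the numerator and the denominator by a
factor of at most $e^{d(x,x')/2}$.
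\end{proof}

\begin{remark}\label{rem:half}
The mechanism in~\cite{DHPRZ} has uniform weights and kernel $e^{-d(x,y)}$.
There the probabilities of the outcome $x$ under the inputs $x$ and $x'$ have
ratio $e^{d(x,x')}Z_{x'}/Z_x$. So that mechanism is Lipschitz exactly when its
normalizer is constant, and in general one should halve the exponent. This does
not affect the form of their bound.
\end{remark}

We will use the minimax theorem: if $F$ is affine in each of two arguments
ranging over polytopes, then $\min\max F=\max\min F$. It reduces the choice of
weights to the choice of a single point.

\begin{lemma}\label{lem:game}
Let $U\subseteq V$ be nonempty and let $c\colon U\times V\to\R$. Suppose that
for every $\pi\in\Delta(U)$ there is a $y\in V$ with
$\sum_{x\in U}\pi(x)e^{-d(x,y)/2}c(x,y)\ge0$. Then there is a $w\in\Delta(V)$
such that
\[
\E_{y\sim\Exp_w(x)}c(x,y)\ge0\qquad\text{for every }x\in U .
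\]
\end{lemma}
\begin{proof}
By the minimax theorem, some $w\in\Delta(V)$ satisfies
\begin{equation}\label{eq:lp}
\sum_{y\in V}w(y)e^{-d(x,y)/2}c(x,y)\ge0\qquad\text{for every }x\in U .
\end{equation}
Divide by $Z_x>0$.
\end{proof}

The system~\eqref{eq:lp} is a linear program with $|V|$ variables and $O(|V|)$
constraints. For comparison, the Fairness LP of~\cite{DHPRZ} with $A=V$ has
$|V|^2$ variables and order $|V|^3$ constraints.

\paragraph{Useful Facts.}
Applying a fixed randomized function to the output of a Lipschitz mapping gives
a Lipschitz mapping. We refer to this as post-processing. Since $W$ is
increasing and $W(z)=\ln z-\ln W(z)$, we have
\begin{equation}\label{eq:W}
W(cz)\le W(z)+\ln c\qquad(c\ge1,\ z>0).
\end{equation}
In the next two facts, $\nu$ is a nonzero nonnegative measure on $V$.

\begin{fact}\label{fac:layer}
If $\varphi$ is continuously differentiable on $[0,\infty)$, tends to $0$ at
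infinity, and has integrable derivative, then
\[
\sum_x\nu(x)\varphi(d(x,y))=\int_0^\infty\nu(B(y,t))\,(-\varphi'(t))\rd t .
\]
\end{fact}
\begin{proof}
Write $\varphi(u)=\int_u^\infty(-\varphi'(t))\rd t$ and exchange the sum and
the integral.
\end{proof}

\begin{fact}\label{fac:heavy}
Let $\omega\colon[0,\infty)\to(0,\infty)$ be nonincreasing. Then
$Q=\max_{y\in V,\,s\ge0}\nu(B(y,s))\,\omega(s)$ is attained and positive. If
the doubling dimension is at most $k$, then for all $z\in V$, $t\ge0$ and
integers $j\ge0$,
\[
\nu(B(z,t))\le\lambda^jQ/\omega(t/2^j).
\]
\end{fact}
\begin{proof}
It suffices to maximize over the finitely many $s$ that are distances in $V$.
The ball $B(z,t)$ is covered by at most $\lambda^j$ balls of radius $t/2^j$,
and each has measure at most $Q/\omega(t/2^j)$.
\end{proof}

\section{Optimal loss in bounded doubling dimension}\label{sec:main}

In this section we prove~\eqref{eq:main}. Here is where its two terms come
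from. Passing from a ball of radius $R$ to the heaviest ball in its cover costs
a factor $\lambda$ in mass, and gains a factor $e^{R/4}$ in the kernel
$e^{-d/2}$. These balance at $R=4\ln\lambda$. Moreover, a point in the smaller
ball saves a distance of about $R/2$. A share of order $1/R$ is therefore
enough to pay for all the points that lie just beyond distance $R$. This moves
the balance to $Re^{R/4}\approx\lambda$.

\subsection{The upper bound}

\begin{lemma}\label{lem:center}
Let $(V,\sigma)$ be a finite metric space of doubling dimension at most $k$,
and put $r=2W(5\lambda)+1$. For every $\pi\in\Delta(V)$ there is a $y\in V$
such that
\[
\sum_{x\in V}\pi(x)e^{-\sigma(x,y)}\bigl(r-\sigma(x,y)\bigr)\ge0 .
\]
\end{lemma}
\begin{proof}
Balls are taken in $\sigma$. Put $\alpha=W(5\lambda)$, so that $r=2\alpha+1$
and $\alpha e^\alpha=5\lambda$. We will twice use the inequality
\begin{equation}\label{eq:elem}
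\frac1{\max\{b-v,1\}}\le\frac{1+v}{b}\qquad(b>0,\ v\ge0),
\end{equation}
which holds because $(1+v)\max\{b-v,1\}\ge(b-v)+v$.

Let $(y,s)$ maximize $\pi(B(y,s))\,\omega(s)$ for
$\omega(s)=e^{-s}\max\{r-s,1\}$, and let $Q$ be the maximum. By
Fact~\ref{fac:heavy} with $j=1$,
\begin{equation}\label{eq:growth}
\pi(B(y,t))\le\frac{\lambda Q\,e^{t/2}}{\max\{r-t/2,1\}}\qquad(t\ge0).
\end{equation}

We first show that $s<r-1$. Otherwise $s=2(\alpha+v)$ for some $v\ge0$, and
$\omega(s)=e^{-s}$. Then~\eqref{eq:growth} and~\eqref{eq:elem} give
\[
Q=\pi(B(y,s))e^{-s}
\le\frac{\lambda Q\,e^{-\alpha-v}}{\max\{\alpha+1-v,1\}}
\le\frac{\lambda Q\,e^{-\alpha}}{\alpha+1}\,(1+v)e^{-v}\le\frac Q5,
\]
which is impossible. Hence $s<r-1$ and $Q=\pi(B(y,s))\,(r-s)e^{-s}$.

By Fact~\ref{fac:layer}, the sum in the statement equals
\[
\int_0^\infty\pi(B(y,t))\,(r+1-t)e^{-t}\rd t .
\]
The integrand is nonnegative for $t\le r+1$, and that range contributes at
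least
\[
\pi(B(y,s))\int_s^{r+1}(r+1-t)e^{-t}\rd t
=\pi(B(y,s))\bigl((r-s)e^{-s}+e^{-r-1}\bigr)\ge Q .
\]
On the remaining range substitute $t=r+1+2v$, so that $t/2=\alpha+1+v$ and
$r-t/2=\alpha-v$. Then
\begin{align*}
\int_{r+1}^\infty\pi(B(y,t))\,(t-r-1)e^{-t}\rd t
&\le4\lambda Q\,e^{-\alpha-1}\int_0^\infty
  \frac{ve^{-v}}{\max\{\alpha-v,1\}}\rd v
  &&\text{by \eqref{eq:growth}}\\
&\le\frac{4\lambda Q}{e\,\alpha e^{\alpha}}\int_0^\infty v(1+v)e^{-v}\rd v
  &&\text{by \eqref{eq:elem}}\\
&=\frac{12}{5e}\,Q<Q .
\end{align*}
So the whole integral is positive.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $(V,d)$ have doubling dimension at most $k$. There is a $w\in\Delta(V)$
such that the Lipschitz mapping $\Exp_w$ satisfies, for every $x\in V$,
\[
\E_{y\sim\Exp_w(x)}d(x,y)\le4W(5\cdot2^k)+2\le4W(2^k)+9 .
\]
\end{theorem}
\begin{proof}
The metric $\sigma=d/2$ has the same doubling dimension as $d$.
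Lemma~\ref{lem:center} verifies the hypothesis of Lemma~\ref{lem:game} with
$U=V$ and $c=r-d/2$. The resulting weights give expected distance at most $2r$
at every $x$. The second inequality follows from~\eqref{eq:W}, since
$4\ln5+2<9$.
\end{proof}

\subsection{The lower bound: records with missing attributes}

Fix an integer $q\ge1$ and put $\ell=W(q)$. Thus $\ell e^\ell=q$ and
$\ell\ge W(1)>0.56$. A \emph{record} has three attributes. Each is either a
value in $[q]=\{1,\dots,q\}$ or the symbol $*$, meaning ``missing.'' At least
one attribute must be present:
\[
V_q=([q]\cup\{*\})^3\setminus\{(*,*,*)\}.
\]
Encode the value $u$ by the $u$th unit vector of $\R^q$, and $*$ by the zero
vector. Let $d$ be $\ell$ times the $\ell_1$ distance between encodings. In
each attribute, two different values are then at distance $2\ell$, and a value
is at distance $\ell$ from $*$. Distinct records are more than $1/2$ apart, so
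$V_q$ is well separated in the sense of~\cite{DHPRZ}.

Let $m(y)\in\{0,1,2\}$ be the number of missing attributes of $y$, and let
$X_j=\{y:m(y)=j\}$. Let $g(x,y)$ be the number of $i$ with $x_i=y_i$. Then
\begin{equation}\label{eq:dist}
d(x,y)=\ell\,\bigl(6-m(y)-2g(x,y)\bigr)\qquad(x\in X_0,\ y\in V_q).
\end{equation}
Deleting $(*,*,*)$ can only lower the average number of missing attributes, so
\begin{equation}\label{eq:missing}
\E_{x\in V_q}m(x)\le\frac3{q+1}\le\frac3q .
\end{equation}

\begin{lemma}\label{lem:cover}
Every ball $B(z,R)$ in $V_q$ is covered by at most $6q$ balls of radius $R/2$.
\end{lemma}
\begin{proof}
If $R<2\ell$, the ball contains only $z$ and records at distance $\ell$ from
$z$. Their total number is at most $4$, $q+3$ or $2q+1$ when $m(z)$ is $0$, $1$
or $2$, respectively. We use one ball for each.

If $R\ge4\ell$, we use the $3q$ balls centered in $X_2$. Every record is within
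$2\ell$ of $X_2$.

If $2\ell\le R<4\ell$, we cover by balls of radius $\ell$. The $3q$ balls
centered in $X_2$ cover $X_1\cup X_2$. By~\eqref{eq:dist}, a record
$x\in X_0\cap B(z,R)$ has $x_i=z_i$ for some $i$. For each $i$ with $z_i\ne*$,
the set $\{x\in X_0:x_i=z_i\}$ is covered by $q$ balls. Their centers have
$z_i$ in attribute $i$, have $*$ in a fixed second attribute, and range over
$[q]$ in the third. This adds at most $3q$ balls.
\end{proof}

Incomplete records are rare when $q$ is large. Nevertheless, being fair to them
keeps a mapping from reporting the attributes of the complete records.

\begin{lemma}\label{lem:records}
Every Lipschitz mapping $M\colon V_q\to\Delta(V_q)$ satisfies
\[
\E_{x\in V_q}\E_{y\sim M(x)}d(x,y)\ge4\ell-7 .
\]
If all outputs of $M$ lie in $X_0$, the left side is at least $6\ell-9$.
\end{lemma}
\begin{proof}
Let $x$ be uniform on $X_0$ and let $y\sim M(x)$.

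\begin{claim}\label{cla:guess}
For each attribute $i$, we have $\Pr\{y_i=x_i\}\le e^\ell/q=1/\ell$.
\end{claim}
\begin{proof}
Condition on the other attributes of $x$. For $u\in[q]\cup\{*\}$, let $x^u$ be
the record with those attributes and with $u$ in attribute $i$. Since
$d(x^u,x^*)\le\ell$,
\[
\frac1q\sum_{u\in[q]}\Pr_{y\sim M(x^u)}\{y_i=u\}
\le\frac{e^\ell}q\sum_{u\in[q]}\Pr_{y\sim M(x^*)}\{y_i=u\}
\le\frac{e^\ell}q .\qedhere
\]
\end{proof}

Thus $\E g(x,y)\le3/\ell$. By~\eqref{eq:dist} we get $\E d(x,y)\ge b\ell-6$,
with $b=4$ in general and $b=6$ if the outputs lie in $X_0$.

It remains to average over $V_q$ in place of $X_0$. We may assume $b\ell>6$,
since otherwise the asserted bound is negative. In particular $\ell>1$.
By~\eqref{eq:missing}, at most a $3/q$ fraction of the records lie outside
$X_0$. The lower bound therefore drops by at most
\[
\frac{3(b\ell-6)}{\ell e^\ell}\le3b\,(\ell-6/b)\,e^{-\ell}\le3b\,e^{-1-6/b},
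\]
where we used $ue^{-u}\le1/e$. This is less than $1$ for $b=4$ and less than
$3$ for $b=6$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $k\ge3$ there is a well separated finite subset $V$ of $\ell_1$, of
doubling dimension at most $k$, on which every Lipschitz mapping
$M\colon V\to\Delta(V)$ has
\[
\E_{x\in V}\E_{y\sim M(x)}d(x,y)\ge4W(2^k)-17 .
\]
\end{theorem}
\begin{proof}
Take $V=V_q$ with $q=\lfloor\lambda/6\rfloor$. Its doubling dimension is at
most $k$ by Lemma~\ref{lem:cover}. Since $q\ge\lambda/12$, \eqref{eq:W} gives
\begin{equation}\label{eq:ell}
\ell\ge W(\lambda)-\ln12>W(\lambda)-5/2 .
\end{equation}
Now apply Lemma~\ref{lem:records}.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove~\eqref{eq:main}.
They give the same bounds if the average over $x$ in the definition of
$\loss(k)$ is replaced by a maximum.

\begin{remark}
Like the lower bound of~\cite{DHPRZ}, ours extends to every sufficiently large
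number $n$ of individuals, at a cost of $o(1)$ as $n\to\infty$. Split the
individuals into blocks $V^1,V^2,\dots$, all copies of $V_q$ apart from fewer
than $|V_q|$ singletons. Put distinct blocks $V^i,V^j$ at distance
$6\ell\cdot2^{\max\{i,j\}}$. A ball that meets two blocks has the form
$V^1\cup\dots\cup V^j$. It is covered by two balls of half its radius, one for
$V^j$ and one for the rest. An output outside the input's block is worse than
any output inside it, so by post-processing Lemma~\ref{lem:records} applies to
each copy.
\end{remark}

\subsection{Does symmetry help?}

The space $V_q$ contains individuals of different kinds. The next result shows
that this is necessary. Call a space \emph{homogeneous} if for all $x,x'$ some
isometry of the space takes $x$ to $x'$. On such spaces the worst-case loss is
halved, and the original mechanism of~\cite{DHPRZ} attains it.

\begin{proposition}\label{pro:hom}
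On a homogeneous space of doubling dimension at most $k$, the mapping that
outputs $y$ with probability proportional to $e^{-d(x,y)}$ is Lipschitz and has
loss at most $2W(2^k)+5$ at every $x$. For every $k\ge1$ there is such a space
on which every Lipschitz mapping has average loss at least $2W(2^k)-5$.
\end{proposition}
\begin{proof}
The normalizer is constant, so the mapping is Lipschitz
(Remark~\ref{rem:half}). Apply Lemma~\ref{lem:center} with $\sigma=d$ and
uniform $\pi$. Since $d$ is symmetric, its conclusion says that the loss at the
input $y$ is at most $2W(5\lambda)+1\le2W(\lambda)+5$. By homogeneity all
inputs have the same loss.

For the lower bound let $q=\lfloor\lambda/2\rfloor\ge\lambda/4$ and
$\ell=W(q)$. Give $[q]^2$ the Hamming metric multiplied by $\ell$. A ball of
radius less than $2\ell$ has at most $2q-1$ points, and $q$ balls of radius
$\ell$ cover the whole space. So the doubling dimension is at most $k$. The
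proof of Claim~\ref{cla:guess} applies with $x^1$ in place of $x^*$. The
average loss is therefore at least
$2\ell(1-1/\ell)\ge2W(\lambda)-2\ln4-2\ge2W(\lambda)-5$.
\end{proof}

\subsection{Subpopulations of different dimensions}\label{sec:sub}

Say that $U\subseteq V$ has \emph{relative dimension at most $k$} if every set
$U\cap B(y,R)$, with $y\in V$, is covered by at most $2^k$ balls of $V$ of
radius $R/2$.

\begin{proposition}
Let $(V,d)$ be any finite metric space. For $i=1,\dots,N$, let $U_i\subseteq V$
be nonempty with relative dimension at most $k_i$, and let $p_i>0$ with
$\sum_ip_i\le1$. There is a single $w$ such that
\[
\E_{y\sim\Exp_w(x)}d(x,y)\le(4\ln2)\,k_i+4\ln(4/p_i)
\qquad\text{for all $i$ and all }x\in U_i .
\]
\end{proposition}
\begin{proof}
By keeping each $x$ only in a set that gives it the best bound, we may assume
that the $U_i$ are disjoint. Work in the metric $\sigma=d/2$. Put
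$r_i=2\ln(4\cdot2^{k_i}/p_i)$, and write $r(x)=r_i$ for $x\in U_i$.

Given a distribution $\pi$ on $U=\bigcup_iU_i$, let $(y,s)$ maximize
$\pi(B(y,s))e^{-s}$, with maximum $Q$. Then
$\sum_x\pi(x)e^{-\sigma(x,y)}\ge Q$, and
$\pi(U_i\cap B(y,t))\le2^{k_i}Qe^{t/2}$ for all $t$. By Fact~\ref{fac:layer},
\begin{align*}
\sum_{x\in U_i}\pi(x)e^{-\sigma(x,y)}\bigl(\sigma(x,y)-r_i+1\bigr)
&=\int_0^\infty\pi(U_i\cap B(y,t))\,(t-r_i)e^{-t}\rd t\\
&\le2^{k_i}Q\int_{r_i}^\infty(t-r_i)e^{-t/2}\rd t=p_iQ .
\end{align*}
Summing over $i$ gives
$\sum_x\pi(x)e^{-\sigma(x,y)}(r(x)-\sigma(x,y))\ge Q-Q=0$. Apply
Lemma~\ref{lem:game} with $c(x,y)=r(x)-\sigma(x,y)$.
\end{proof}

\section{Arbitrary Lipschitz losses}\label{sec:general}

We now let the vendor choose the outcomes $A$ and a loss function
$L\colon V\times A\to\R$. Some link between $L$ and the metric is needed, since
otherwise the vendor could place arbitrarily high value on separating two
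similar individuals.

\begin{definition}
A loss $L$ is \emph{$1$-Lipschitz} if $|L(x,a)-L(x',a)|\le d(x,x')$ for all
$x,x',a$. We write $L^*(x)=\min_aL(x,a)$ for the loss of the best
unconstrained classifier.
\end{definition}

The natural classifier draws $y\sim\Exp_w(x)$ and returns the best outcome for
$y$. Its loss exceeds $L^*(x)$ by at most $2d(x,y)$, so
Theorem~\ref{thm:upper} gives the leading constant $8\ln2$. To do better we let
the weights depend on $L^*$. Put $\kappa=\ln\lambda$ and
\[
P(k)=6\kappa+6\ln\bigl(3+\ln(1+3\kappa)\bigr).
\]
For large $k$ this is $(6\ln2)k+O(\log\log k)$.

\begin{lemma}\label{lem:tilt}
Let $(V,\sigma)$ have doubling dimension at most $k$, and let $h\colon V\to\R$
satisfy $|h(x)-h(y)|\le\sigma(x,y)$. Put
$\Gamma(x,y)=\sigma(x,y)+h(y)-h(x)$ and $r=P(k)/2$. For every
$\pi\in\Delta(V)$ there is a $y\in V$ such that
\[
\sum_{x\in V}\pi(x)e^{-\sigma(x,y)}\bigl(r-\Gamma(x,y)\bigr)\ge0 .
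\]
\end{lemma}
\begin{proof}
Note that $0\le\Gamma\le2\sigma$ and $r\ge3\kappa+1$. Let
$\nu(x)=\pi(x)e^{-h(x)/3}$ and $\psi(u)=(r-u)e^{-u/3}$. The sum in the
statement equals $e^{h(y)/3}$ times
\begin{equation}\label{eq:tilted}
\sum_x\nu(x)\,e^{-2\sigma(x,y)/3}\,\psi(\Gamma(x,y)).
\end{equation}
The function $\psi$ decreases on $[0,r+3]$, and its global minimum is
$\psi(r+3)=-3e^{-1-r/3}$.

Let $\theta(s)=\max\{3\kappa+1-2s,1\}$. Choose $(y,s)$ to maximize
$\nu(B(y,s))\,e^{-4s/3}\theta(s)$, with maximum $Q$.
Fact~\ref{fac:heavy} with $j=1$ and $j=2$ gives
\begin{equation}\label{eq:two}
\nu(B(y,t))\le\frac{\lambda Q\,e^{2t/3}}{\theta(t/2)}
\qquad\text{and}\qquad
\nu(B(y,t))\le\lambda^2Q\,e^{t/3}.
\end{equation}
Take $t=s$ in the first bound. Since $\theta(s)\le\theta(s/2)$, we get
$e^{2s/3}\le\lambda$, that is, $2s\le3\kappa$. In particular
$\theta(s)=3\kappa+1-2s\le r-2s$.

For $x\in B(y,s)$ we have $\Gamma(x,y)\le2s<r$. These points contribute
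to~\eqref{eq:tilted} at least
\[
\nu(B(y,s))\,e^{-2s/3}\psi(2s)=\nu(B(y,s))\,e^{-4s/3}(r-2s)\ge Q .
\]
To bound the other points, use Fact~\ref{fac:layer} and~\eqref{eq:two}:
\begin{align*}
\sum_x\nu(x)e^{-2\sigma(x,y)/3}
&=\frac23\int_0^\infty\nu(B(y,t))\,e^{-2t/3}\rd t\\
&\le\frac{2Q}3\left(\int_0^{3\kappa}\frac{\lambda\rd t}{3\kappa+1-t}
+\int_{3\kappa}^\infty\lambda^2e^{-t/3}\rd t\right)\\
&=\frac{2Q}3\,\lambda\bigl(\ln(1+3\kappa)+3\bigr)=\frac{2Q}3\,e^{r/3}.
\end{align*}
Their contribution to~\eqref{eq:tilted} is thus at least
$-3e^{-1-r/3}\cdot\frac{2Q}3e^{r/3}=-2Q/e>-Q$.
\end{proof}

\begin{theorem}\label{thm:general}
Let $(V,d)$ have doubling dimension at most $k$ and let $L$ be $1$-Lipschitz.
There is a Lipschitz mapping $M\colon V\to\Delta(A)$ with
\[
\E_{a\sim M(x)}L(x,a)\le L^*(x)+P(k)\qquad\text{for every }x\in V .
\]
Conversely, for every $k\ge3$ there are such a space and such a loss for which
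every Lipschitz mapping has
\[
\E_{x\in V}\E_{a\sim M(x)}L(x,a)\ge\E_{x\in V}L^*(x)+6W(2^k)-26 .
\]
\end{theorem}
\begin{proof}
As a minimum of $1$-Lipschitz functions, $L^*$ is $1$-Lipschitz. Apply
Lemma~\ref{lem:tilt} with $\sigma=d/2$ and $h=L^*/2$, and then
Lemma~\ref{lem:game} with $c=r-\Gamma$. We obtain $w$ with
$\E_{y\sim\Exp_w(x)}\Gamma(x,y)\le P(k)/2$ for every $x$. For each $y$ fix an
outcome $a_y$ with $L(y,a_y)=L^*(y)$. Let $M(x)$ return $a_y$ for
$y\sim\Exp_w(x)$. This is Lipschitz by post-processing, and
\[
L(x,a_y)-L^*(x)\le d(x,y)+L^*(y)-L^*(x)=2\Gamma(x,y).
\]
Taking expectations proves the upper bound.

For the converse take $V=V_q$ with $q=\lfloor\lambda/6\rfloor$, and let $A=X_0$
and $L=d$. Then $L^*(x)=\ell\,m(x)$. By~\eqref{eq:missing},
\begin{equation}\label{eq:fill}
\E_{x\in V_q}\ell\,m(x)\le3\ell/q=3e^{-\ell}<7/4 .
\end{equation}
By Lemma~\ref{lem:records} and~\eqref{eq:ell}, every Lipschitz mapping has
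average loss at least $6\ell-9\ge6W(\lambda)-24$.
\end{proof}

The two bounds fix the leading constant, but they differ by
$(6+o(1))\ln k$. We have not been able to close this gap.

\begin{open}\label{open:second}
Can $P(k)$ be replaced by $6W(2^k)+O(1)$ in Theorem~\ref{thm:general}?
\end{open}

\section{The cost of fair affirmative action}\label{sec:transport}

Let $S$ and $T$ be distributions on $V$, representing two groups. Their
Earthmover distance $d_\EM(S,T)$ is the least value of $\E d(x,y)$ over
couplings of $x\sim S$ and $y\sim T$. An optimal coupling may send similar
members of $S$ to very different places. For this reason
\cite[Section~4.1]{DHPRZ} uses a restricted version,
\[
d_\EML(S,T)=\min\ \E_{x\sim S}\E_{y\sim\mu_x}d(x,y).
\]
The minimum is over mappings $\{\mu_x\}$ that are Lipschitz on the support of
$S$ and for which $\mu_S=\E_{x\sim S}\mu_x$ equals $T$. (We take their parity
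parameter to be zero.) Clearly $d_\EML\ge d_\EM$. We determine, to leading
order, how much larger it can be.

We use Kantorovich--Rubinstein duality~\cite[Theorem~1.14]{Vil}: $d_\EM(S,T)$
is the maximum of $\E_Sf-\E_Tf$ over all $1$-Lipschitz $f\colon V\to\R$.

\begin{theorem}\label{thm:transport}
If $(V,d)$ has doubling dimension at most $k$, then for all $S$ and $T$,
\[
d_\EML(S,T)\le d_\EM(S,T)+P(k),
\]
and the bound is met by a mapping that is Lipschitz on all of $V$. For every
$k\ge3$ there is such a space, with $S$ and $T$ uniform on disjoint sets, in
which
\[
d_\EML(S,T)\ge d_\EM(S,T)+6W(2^k)-26 .
\]
\end{theorem}
\begin{proof}
Let $M=\{\mu_x\}$ range over the polytope of Lipschitz mappings
$V\to\Delta(V)$. Let $f$ range over the polytope of $1$-Lipschitz functions
that vanish at a fixed point. The function
\[
F(M,f)=\E_{x\sim S}\E_{y\sim\mu_x}\bigl[d(x,y)+f(y)\bigr]-\E_{y\sim T}f(y)
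\]
is affine in each argument. For fixed $f$, the loss $L(x,y)=d(x,y)+f(y)$ is
$1$-Lipschitz and has $L^*=f$. By Theorem~\ref{thm:general} and duality,
\[
\min_MF(M,f)\le P(k)+\E_{x\sim S}f(x)-\E_{y\sim T}f(y)\le P(k)+d_\EM(S,T).
\]
By the minimax theorem, one $M$ meets this bound for all $f$. Maximizing over
$f$ and using duality again, we find
\[
\E_{x\sim S}\E_{y\sim\mu_x}d(x,y)+d_\EM(\mu_S,T)\le P(k)+d_\EM(S,T).
\]
Post-process $M$ by moving its output along an optimal coupling of $\mu_S$ with
$T$. This is well defined, because every $\mu_x$ has the same support as
$\mu_S$. The new mapping is Lipschitz and takes $S$ to $T$. By the triangle
inequality its cost is at most the left side above.

For the lower bound let $q=\lfloor\lambda/6\rfloor$. Give $V_q\times\{0,1\}$
the metric in which $(x,i)$ and $(y,j)$ are at distance
$\max\{d(x,y),|i-j|/4\}$. A ball of radius less than $1/2$ has at most two
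points. A ball of radius at least $1/4$ is the product of a ball of $V_q$ with
$\{0,1\}$. So the doubling dimension is at most $k$ by Lemma~\ref{lem:cover}.

Let $S$ be uniform on $V_q\times\{0\}$ and $T$ uniform on $X_0\times\{1\}$. We
can transport $S$ to $T$ by filling in the missing attributes uniformly at
random and flipping the last bit. By~\eqref{eq:fill},
$d_\EM(S,T)\le7/4+1/4=2$. On the other hand, a mapping that is feasible for
$d_\EML(S,T)$ is a Lipschitz mapping from $V_q$ to $\Delta(X_0)$. By
Lemma~\ref{lem:records} and~\eqref{eq:ell}, it costs at least $6W(\lambda)-24$.
\end{proof}

\section{Discussion and Future Directions}

The worst-case price of the Lipschitz condition in doubling dimension $k$ is as
follows. Each line is both an upper and a lower bound.
\begin{center}
\begin{tabular}{ll}
\hline
Distance moved, homogeneous spaces & $(2\ln2)k-2\ln k+O(1)$\\
Distance moved, all spaces & $(4\ln2)k-4\ln k+O(1)$\\
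Arbitrary $1$-Lipschitz loss & $(6\ln2)k+O(\log k)$\\
Transport with exact parity & $(6\ln2)k+O(\log k)$\\
\hline
\end{tabular}
\end{center}
Besides Open Question~\ref{open:second}, two directions seem worth pursuing.

\subsection{What About Statistical Distance?}

One may ask only that $M(x)$ and $M(x')$ be within statistical distance
$d(x,x')$. This condition is weaker~\cite[Lemma~2.3]{DHPRZ}, so our upper
bounds continue to hold. Our lower bounds do not, because the condition is
vacuous at distances of $1$ or more. We do not know the sharp constant in that
setting.

\subsection{What About Euclidean Metrics?}

Our extremal space lies in $\ell_1$, while learned similarity metrics are often
Euclidean. The proof of Lemma~\ref{lem:records} relies on an incomplete record
being a common midpoint for all pairs of its $q$ completions. For $q\ge3$ this
cannot happen in Euclidean space. It would be interesting to find the optimal
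constant for Euclidean sets of doubling dimension $k$.

\end{document}
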